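# Extreme Binary Classification in Closed Loop: A Freezing Transition at Margin $3/\sqrt K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extreme classifier places its threshold beyond the largest of its $N$ positive examples, at a distance of $\lambda$ times the mean excess of the top $K\approx\sqrt N$. In screening, the cases it rules out are not verified, so retraining sees only the positives it has flagged. We determine the false negative rate of this feedback loop. For smooth Gumbel-type tails and $\lambda\sqrt K\to\mu$, we prove a zero–one law. If $\mu<3$, the threshold freezes and misses a positive fraction of cases forever. If $\mu>3$, the rate after $n$ positives is asymptotic to $w_\mu/\sqrt n$, with an explicit constant. For Weibull-type tails, a fixed margin that would make $e^{-\ell}\log n$ errors under full feedback makes $(\log n)/(e^\ell-1-\ell)$. A diverging margin keeps the extreme rate $o(1/n)$, without randomized exploration or any correction for censoring.

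## 1 Introduction

A screening test decides who receives a costly verification, such as a biopsy. Since a missed case can be fatal, one may want a false negative rate well below $1/N$ with only $N$ positive training examples. Gruffaz, Fawad and Nevalainen [1] named this problem *Extreme Binary Classification*. Their classifier adds to the largest positive score a margin estimated by Extreme Value Theory (EVT), and their guarantee assumes i.i.d. training data.

After deployment, that assumption fails. A patient who is ruled out has no biopsy, so a false negative never enters the database. The margin then has a second role, because it is the only place where a new maximum can be observed. It is also estimated from the very tail that it censors. We ask: **does an extreme classifier remain extreme when it is retrained on the cases it flagged?**

**Contributions.**

- We prove a sharp transition at $\lambda=3/\sqrt K$. Below it, the classifier almost surely freezes, however large the initial uncensored sample. Above it, we find the exact almost sure rate (Theorem 1).
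- We compute the exact cost of censoring for a fixed margin. The formula applies to any threshold estimator (Proposition 2).
- We show that a diverging margin preserves the rate $o(1/n)$, and that the rule of thumb of [1] makes only finitely many errors (Theorem 3, Proposition 4).

## 2 Methodology

We define the feedback loop in Section 2.1 and discuss earlier work in Section 2.2. Section 2.3 gives the tail assumptions and Section 2.4 the results. The proofs are in Appendix A.

### 2.1 Closed-loop extreme classification

Let $U_1,U_2,\dots$ be the scores of successive positive cases, i.i.d. with distribution function $F$. The first $n_0\ge3$ form a pilot sample and are all recorded. Let $\mathcal D_n$ be the set of scores recorded among the first $n$, and put
$$N_n=|\mathcal D_n|,\qquad K_n=\lfloor\sqrt{N_n}\rfloor+1 .$$
Let $\hat\beta_n$ be the mean excess of the $K_n$ largest elements of $\mathcal D_n$ over the next one. Given multipliers $\lambda(N)>0$, the threshold is
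$$b_n=\max\mathcal D_n+\lambda(N_n)\,\hat\beta_n . \tag{1}$$
This is the practical mean-excess rule of [1], where $\lambda=-\log(1-Q)$ for a confidence level $Q$. Their rule of thumb is $\lambda=\log(K\log K)$.

Case $n+1$ is flagged if $U_{n+1}\le b_n$. In **closed loop**, it is recorded only if it is flagged. In **open loop**, it is always recorded. The false negative rate and the number of false negatives are
$$\alpha_n=1-F(b_n),\qquad \mathrm{FN}_n=\#\{n_0\le i<n:U_{i+1}>b_i\}.$$
In open loop, $\mathbb E\alpha_n\le1/(n+1)$ for every choice of $\lambda$. Unless stated otherwise, we work in closed loop.

### 2.2 Related works

**Threshold adaptation.** The guarantees of [1] and of the Neyman–Pearson umbrella algorithm [2] concern uncensored samples. A threshold chosen among the recorded scores, as in [2], can never pass the pilot maximum in closed loop.

**One-sided feedback.** This observation model is known as apple tasting [3] or selective labels [4]. Kilbertus et al. [5] show that deterministic threshold policies can fail to improve on their own data. Known remedies add exploration, through randomization [3, 5], an uncertainty bonus [6], or a band beyond the threshold [7]. The idea that such a band permits learning is therefore not new. Here its width is estimated from the censored extremes, and the question is whether it sustains itself.

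**Self-calibrating thresholds.** The streaming detector SPOT [8] excludes its own alarms when refitting its EVT model. Downward spirals caused by retraining were analysed in revenue management [9]. A recent study [10] reports irreversible drops in the threshold of a detector calibrated on its own non-alerts. We know of no earlier critical constant or limit theorem for (1) in closed loop.

**Modified records.** A $\delta$-exceedance record must exceed the previous one by at least $\delta$ [11]. Park and Krug [12] study phase transitions for deterministic negative offsets. Our records may exceed the previous one by *at most* a margin, which depends on the whole recorded past.

### 2.3 Background on Extreme Value Theory

Write $U_i=V(E_i)$, where the $E_i$ are standard exponential and $V(x)=F^{-1}(1-e^{-x})$. Throughout, $V$ is continuously differentiable on $(0,\infty)$ with $V'>0$. We use two standard tail conditions [13].

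**H1($\xi$).** For every $y\in\mathbb R$, $V'(x+y)/V'(x)\to e^{\xi y}$ as $x\to\infty$.

**H2($\theta$).** Here $\theta>0$, and for every $c>0$, $V'(cx)/V'(x)\to c^{\theta-1}$ as $x\to\infty$.

H1($\xi$) is a von Mises condition for the domain of attraction with index $\xi$. H1(0) includes the normal, exponential, gamma and log-normal laws. H2 describes Weibull-type tails and implies H1(0). The normal law has $\theta=1/2$, and gamma laws have $\theta=1$. No rate of convergence is assumed.

Both limits are locally uniform [14, Theorem 1.5.2]. Under H1($\xi$), Potter's bound [14, Theorem 1.5.6] states that for each $\eta>0$ and all large $x,x'$,
$$V'(x')\le 2e^{\xi(x'-x)+\eta|x'-x|}\,V'(x). \tag{2}$$

### 2.4 Extreme classification under its own feedback

Define
$$\psi(w)=\int_0^1\Big(\frac1w+\frac4g\Big)^{-1/2}dg,\qquad w>0 .$$
This function increases continuously and strictly from $0$ to $1/3$.

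**Theorem 1.** *Assume H1(0) and $N^{1/4}\lambda(N)\to\mu\in[0,\infty)$. For every $n_0\ge3$, almost surely:*

*(a) If $\mu<3$, then $\alpha_n$ converges to a strictly positive limit.*

*(b) If $\mu>3$, then $\sqrt n\,\alpha_n\to w_\mu$, the unique solution of $\psi(w_\mu)=1/\mu$.*

*(c) If $\mu=3$, then $\sqrt n\,\alpha_n\to\infty$.*

Neither the critical value nor $w_\mu$ depends on $F$. Since $\psi(w)=\frac13-\frac1{40w}+O(w^{-2})$, we have $w_\mu\sim9/(40(\mu-3))$ as $\mu\downarrow3$.

**Remark.** A heuristic explains the constant 3. Suppose positives arrive near the maximum at unit rate per unit length. With a small margin $\delta$, the maximum advances at speed $\delta^2/2$. A location at depth $y$ below it has been visible for $2y/\delta^2$ rounds, so the recorded density is triangular. The top $K$ points fill a depth $\sqrt K\delta$, and their mean excess is a third of that. Retraining thus multiplies the margin by $\lambda\sqrt K/3$. The proof does not assume such a steady profile. It compares the process with steady motion, using the extreme values of its past margins.

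The next result does not depend on the form (1). In particular, correcting $\hat\beta_n$ for censoring would not change it.

**Proposition 2.** *Let $b_n\ge\max\mathcal D_n$ be any thresholds computed from the past, and let $0<\ell<\infty$. Almost surely on the event $\alpha_n/(1-F(\max\mathcal D_n))\to e^{-\ell}$,*
$$\frac{\mathrm{FN}_n}{\log n}\to\frac1{e^\ell-1-\ell}\ \text{ in closed loop},\qquad \frac{\mathrm{FN}_n}{\log n}\to\frac1{e^{\ell}}\ \text{ in open loop}.$$

**Theorem 3.** *Assume H2($\theta$) and use the rule (1).*

*(a) If $\lambda(N)=N^{-\gamma+o(1)}$ with $0<\gamma<1/4$, then $\alpha_n=n^{2\gamma-1+o(1)}$ almost surely.*

*(b) If $\lambda(N)\to\lambda\in(0,\infty)$, both limits of Proposition 2 hold almost surely with $\ell=2^{1-\theta}\lambda$. Moreover, $n\alpha_n$ does not tend to $0$ in probability.*

*(c) If $\lambda(N)\to\infty$, then $n\alpha_n\to0$ in probability.*

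*(d) If $\lambda(N)\sim c\log N$ with $c>0$, then almost surely, in either loop, $\sup_n\mathrm{FN}_n<\infty$ and*
$$\alpha_n=n^{-\kappa+o(1)},\qquad \kappa=(1+c\,\theta\,2^{1-\theta})^{1/\theta}.$$

The rule of thumb of [1] has $c=1/2$, which gives $\alpha_n=n^{-3/2+o(1)}$ for exponential tails. A negative index is more favourable still.

**Proposition 4.** *Assume H1($\xi$) with $\xi<0$, and $\liminf\lambda(N)>0$. Then almost surely $\alpha_n=0$ for all large $n$.*

## 3 Numerical illustration

The table evaluates the limits of $\mathrm{FN}_n/\log n$ in Theorem 3(b) for $\theta=1$. These are values of the formulas, not simulations. The levels $0.1$, $0.9$ and $0.95$ are those used in [1].

| $Q$ | 0.1 | 0.5 | 0.9 | 0.95 |
|---|---|---|---|---|
| Open loop | 0.9 | 0.5 | 0.1 | 0.05 |
| Closed loop | 174 | 3.26 | 0.149 | 0.062 |

**Discussion.** The level $Q=0.1$ performs well on several static benchmarks in [1], but feedback multiplies its asymptotic error count by about 190. For $Q\ge0.9$ the factor is below $1.5$. The closed loop beats the uncensored sample maximum exactly when $e^\ell>2+\ell$, that is, for $Q$ above approximately $0.682$.

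**Limitations.** The results are asymptotic and concern one fixed score. They do not cover the preliminary tests, the endpoint estimator or the multidimensional rule of [1]. At $\mu=3$, we do not decide whether the threshold freezes.

## 4 Conclusion

An extreme classifier can be retrained on the cases it flagged and remain extreme, provided its margin is large enough. For Weibull-type tails, a diverging multiplier suffices and a fixed one pays an explicit factor. A multiplier $\mu/\sqrt K$ with $\mu<3$ stops the learning permanently.

## AI Use Statement

This paper, including its proofs, was written by an AI system.

## Appendix A. Proofs

### A.1 Notation and two uniform estimates

We work with the $E_i$, which are almost surely distinct. At time $n$:

- $M_n$ is the largest recorded value, and $t_n=e^{M_n}$.
- $u_n$ is the $(K_n+1)$th largest recorded value, and $R_n=M_n-u_n$.
- $S_n$ is the mean excess of the top $K_n$ recorded values over $u_n$.
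- $D_n\in(0,\infty]$ is the margin, defined by $\alpha_n=e^{-M_n-D_n}$.

Set $M_i=M_{n_0}$ for $i<n_0$. Then $E_i$ is recorded exactly when $E_i\le M_i$. The number of recorded values above $x$ is therefore $Y_n(x)=\#\{i\le n:x<E_i\le M_i\}$. We have $Y_n(u_n)=K_n$ and
$$K_nS_n=\int_{u_n}^\infty Y_n,\qquad K_n\hat\beta_n=\int_{u_n}^\infty Y_nV',\qquad \int_{M_n}^{M_n+D_n}V'=\lambda(N_n)\hat\beta_n. \tag{3}$$
The last equality becomes $\le$ if $D_n=\infty$. Define also
$$\tau_n(x)=\#\{i\le n:M_i>x\},\qquad P_n(x)=e^{-x}\tau_n(x),$$
$$A_n(x)=\sum_{i\le n}(e^{-x}-1/t_i)_+=\int_x^\infty P_n .$$

Almost surely, $\max_{i\le n}E_i\sim\log n$. Let $M_\infty=\lim M_n$. For each $x<M_\infty$, all sufficiently late values below $x$ are recorded. By the strong law, $K_n\asymp\sqrt n$ and $u_n\to M_\infty$. If $M_\infty=\infty$, then also $N_n\sim n$ and $K_n\sim\sqrt n$.

We write $L=\log^2n$ and take $0<\varepsilon<1/2$. Constants $c,C$ may depend on $\varepsilon$ and on the sample path. We drop the index $n$ when it is clear.

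We use a standard inequality (see [15]). Let $X_i\in[0,1]$ be adapted, with conditional means $\bar X_i$. Then $\exp(z\sum X_i-(e^z-1)\sum\bar X_i)$ is a supermartingale. Taking $z=\pm\varepsilon$ gives
$$\mathbb P\Big(\exists k:\ \Big|\sum_{i\le k}(X_i-\bar X_i)\Big|>\varepsilon\sum_{i\le k}\bar X_i+y\Big)\le2e^{-\varepsilon y}. \tag{4}$$
In particular, almost surely the two sums are both bounded or are asymptotically equivalent.

**Lemma 1 (counts).** *Almost surely, for every $\varepsilon$, all large $n$ and all $x\ge0$,*
$$|Y_n(x)-A_n(x)|\le\varepsilon A_n(x)+\log^4n .$$
*Hence $A_n(u_n)\sim K_n$, and $Y_n-A_n=o(K_n)$ uniformly on $[u_n,\infty)$.*

*Proof.* The variables $e^{-E_i}$ are uniform. Consider rectangles $I\times J$, where $I\subset\{1,\dots,n\}$ and $J\subset[0,1]$ are intervals. Almost surely, for large $n$, each contains $|I||J|$ points $(i,e^{-E_i})$ up to an error $\varepsilon|I||J|+L$. Indeed, (4) and Borel–Cantelli give this with $L/2$ when $J$ has endpoints in $n^{-1}\mathbb Z$, and rounding handles the other $J$.

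The count $Y_n(x)$ concerns the points with $e^{-x}-h_i\le e^{-E_i}<e^{-x}$, where $h_i=(e^{-x}-1/t_i)_+$ is nondecreasing. Split the indices into one interval where $h_i\le1/n$ and $O(\log n)$ intervals where $h_i$ varies by a factor at most $1+\varepsilon$. On each, bound the region between two rectangles. The total error is at most $3\varepsilon A_n(x)+O(\log^3n)$. ∎

**Lemma 2 (speed).** *Let $\phi(\delta)=e^{-\delta}-1+\delta$. Almost surely, for every $\varepsilon$, all large $n$, all $n_0\le s\le s'\le n$ and all $\delta\in[n^{-2},1]$:*

*(i) If $D_i\ge\delta$ for $s\le i<s'$, then $t_{s'}-t_s\ge(1-\varepsilon)\phi(\delta)(s'-s)-\delta Lt_{s'}$.*

*(ii) If $D_i\le\delta$ for $s\le i<s'$, then $t_{s'}-t_s\le(1+\varepsilon)\phi(\delta)(s'-s)+\delta Lt_{s'}$.*

*This holds for any adapted margins $D_i\ge0$.*

*Proof.* Put $Z_i(\delta)=(e^{E_{i+1}}-t_i)\mathbf 1\{M_i<E_{i+1}\le M_i+\delta\}$. This is nondecreasing in $\delta$, and $t_{i+1}-t_i=Z_i(D_i)$. For $\delta\le1$ it is at most $2\delta t_i$. Its conditional mean is $\int_0^\delta(e^y-1)e^{-y}dy=\phi(\delta)$.

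Apply (4) with $y=L/8$ to $Z_i(\delta)\mathbf 1\{t_i\le2^k\}/(2^{k+1}\delta)$. Do so for every starting time $s\le n$, every $1\le2^k\le2n^2$, and every $\delta\in n^{-3}\mathbb Z\cap[n^{-2},1]$. There are polynomially many choices, so Borel–Cantelli applies. Since $t_n\le n^2$ eventually, we may take $t_{s'}\le2^k<2t_{s'}$. The additive error is then at most $\delta Lt_{s'}/2$. Rounding a general $\delta$ changes $\delta$ and $\phi(\delta)$ by a factor $1+O(1/n)$. ∎

We will use $\delta^2/2-\delta^3/6\le\phi(\delta)\le\delta^2/2$.

### A.2 The mean excess does not collapse above 3

**Lemma 3.** *Let $\nu>3$. Almost surely, if $\sqrt{K_n}D_n\ge\min(\nu S_n,1)$ for all large $n$, then $\liminf S_n>0$.*

*Proof.* Otherwise, let $n\to\infty$ along times where $S_n=\min_{n_0\le s\le n}S_s\to0$. Put $r=\nu S_n$ and $\delta=r/\sqrt K$. The sequence $K_s$ is nondecreasing and each $D_s$ is positive. So for large $n$, we have $D_s\ge\delta$ for all $n_0\le s\le n$.

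Since $P_n\le n$, Lemma 1 gives $Y_n\ge K/3$ on $[u_n,u_n+K/(4n)]$. Thus $S_n\ge K/(12n)$, and $\delta\ge n^{-2}$ as Lemma 2 requires.

We claim that for $x\ge u_n$ with $A=A_n(x)\ge\varepsilon K$,
$$P_n(x)\le2(1+\varepsilon)\sqrt A/\delta. \tag{5}$$
Suppose not. Put $a=e^x$ and $J=\lfloor2(1+\varepsilon)a\sqrt A/\delta\rfloor-n_0$. Then $J\le\tau_n(x)-n_0$, so $\sigma=n-J$ satisfies $\sigma\ge n_0$ and $t_\sigma>a$. With $v=(1-\varepsilon)\delta^2/2$, Lemma 2(i) gives $(1+\delta L)t_{\sigma+j}\ge a+vj$ for $j\le J$. Hence
$$\frac1a-\frac1{t_{\sigma+j}}\ge\frac{vj}{a(a+vJ)}-\frac{\delta L}a .$$
Here $vJ/a=O(r)\to0$. Summing over $1\le j\le J$ gives
$$A\ge(1-o(1))(1-\varepsilon)(1+\varepsilon)^2A-O(L\sqrt A).$$
This is impossible, since $(1-\varepsilon)(1+\varepsilon)^2>1$ and $A\ge\varepsilon K$. So (5) holds.

By (5), $\sqrt{A_n}$ decreases at rate at most $(1+\varepsilon)/\delta$ until $A_n$ reaches $\varepsilon K$. Uniformly for $0\le y\le1$, therefore,
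$$A_n(u_n+ry)\ge K\big[(1-(1+\varepsilon)y)_+^2-\varepsilon-o(1)\big].$$
Integrating and using Lemma 1,
$$S_n\ge r\Big[\frac1{3(1+\varepsilon)}-\varepsilon-o(1)\Big].$$
For small $\varepsilon$, this contradicts $r=\nu S_n$. ∎

### A.3 Proof of Theorem 1

Assume the hypotheses of Theorem 1, and put $B_n=n^{1/4}D_n$. The first step removes the dependence on $V$.

**Lemma 4.** *Almost surely, $R_n$ is bounded and $\sqrt{K_n}D_n=(\mu+o(1))S_n$. In particular, $B_n$ is bounded and $\alpha_n\sim1/t_n$.*

*Proof.* If $M_\infty<\infty$, then $R_n\to0$, and the claim follows from (3) and the continuity of $V'$.

Suppose $M_\infty=\infty$. By (2) with $\eta=1/100$, eventually $\hat\beta_n\le200e^{R_n/100}V'(M_n)$, and $V'\ge V'(M_n)/3$ on $[M_n,M_n+1]$. Thus $\min(D_n,1)\le600\lambda(N_n)e^{R_n/100}$. Since $R_n\le2\log n$, there is $n_1$ such that
$$B_n\le Ce^{R_n/100}\le Cn^{1/50}\qquad(n\ge n_1). \tag{6}$$
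Let $B_n^*=1+\max_{n_1\le s\le n}B_s$. Apply Lemma 2(ii) with $\delta=2^{1/4}B_n^*n^{-1/4}$, for which $\delta L\to0$. For large $n$,
$$0.9\,t_n\le t_s+(B_n^*)^2(n-s)/\sqrt n\qquad(n/2\le s\le n). \tag{7}$$
So $q_n=t_n/((B_n^*)^2\sqrt n)$ satisfies $0.9q_n\le0.8q_{\lceil n/2\rceil}+0.5$. It is therefore bounded by some $C_1\ge5$.

Take $j=\lfloor nq_n/(2C_1)\rfloor\le n/2$. By (7), $t_{n-j}\ge t_n/2$. Hence
$$A_n(u_n)\ge(j+1)\frac{(e^{R_n}-2)_+}{t_n}\ge\frac{\sqrt n\,(e^{R_n}-2)}{2C_1(B_n^*)^2}.$$
As $A_n(u_n)\sim\sqrt n$, we get $e^{R_n}\le C(B_n^*)^2$. Then (6) gives $B_n\le C(B_n^*)^{1/50}$, so $B_n^*$ and $R_n$ are bounded. Consequently $V'/V'(M_n)\to1$ uniformly on $[u_n,M_n+1]$, and (3) gives $D_n\sim\lambda(N_n)S_n$. ∎

The next lemma describes the profile left by a maximum for which $t_s$ is affine in $\sqrt s$.

**Lemma 5.** *Let $a,w>0$, $0<z_0<z_1$ and $\Lambda(y)=a+(y-z_0)/w$. For $z_0\le y\le z_1$, put*
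$$P(y)=\frac{z_1^2-y^2}{\Lambda(y)},\qquad I(y)=\int_y^{z_1}\Big(\frac1{\Lambda(y)}-\frac1{\Lambda(z)}\Big)2z\,dz .$$
*If $aw\le z_0$, then $I(z_0)\le\sqrt{P(z_0)^2+4w^2z_1^2}-2wz_1$. If $aw\ge z_0$, the reverse inequality holds.*

*Proof.* We have $I'=-P/(w\Lambda)$ and $P'=-(P+2wy)/(w\Lambda)$. The function $G=\sqrt{P^2+4w^2z_1^2}-2wz_1-I$ vanishes at $z_1$, and
$$G'=\frac P{w\Lambda}\Big(1-\frac{P+2wy}{\sqrt{P^2+4w^2z_1^2}}\Big).$$
Moreover,
$$(P+2wy)^2-P^2-4w^2z_1^2=4wP(y-w\Lambda)=4wP(z_0-aw).$$
So $G'$ has the sign of $aw-z_0$, and $G(z_0)$ has the opposite sign. ∎

**Lemma 6.** *Let $\underline B=\liminf B_n$ and $\overline B=\limsup B_n$. Almost surely on $\{M_\infty=\infty\}$,*
$$\underline B^2\le\liminf t_n/\sqrt n\le\limsup t_n/\sqrt n\le\overline B^2 . \tag{8}$$
*Moreover, $\mu\psi(\overline B^{-2})\ge1$ if $\overline B>0$, and $\mu\psi(\underline B^{-2})\le1$ if $\underline B>0$.*

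*Proof.* Fix $\rho>\overline B$. Cut $[s,s']$ at the points $s_0=s$ and $s_{k+1}=\min(\lfloor(1+\varepsilon)s_k\rfloor,s')$. On each block, apply Lemma 2(ii) with $n=s_{k+1}$ and $\delta=(\overline B+\varepsilon)s_k^{-1/4}$. The additive errors sum to $O(t_{s'}s^{-1/4}\log^2s)$. For small $\varepsilon$, we obtain
$$t_{s'}-t_s\le\rho^2(\sqrt{s'}-\sqrt s)+o(t_{s'}) \tag{9}$$
as $s\to\infty$, uniformly in $s'\ge s$. For $0<\rho<\underline B$, Lemma 2(i) with $\delta=(\underline B-\varepsilon)s_{k+1}^{-1/4}$ gives the reverse inequality. Letting $s'\to\infty$ and then $s\to\infty$ proves (8).

Take $x\in[u_n,M_n)$, $a=e^x$ and $\sigma=n-\tau_n(x)$. Then $t_\sigma\le a<t_{\sigma+1}\le t_\sigma e^{D_\sigma}$. Thus $\sigma\to\infty$ and $t_\sigma\sim a$, uniformly in $x$. We use Lemma 5 with $w=\rho^{-2}$, $z_0=\sqrt\sigma$ and $z_1=\sqrt n$, so that $P(z_0)=P_n(x)$.

If $\rho>\overline B$, then (8) gives $aw\le z_0$. Also, (9) gives $1/t_s\ge1/\Lambda(\sqrt s)-o(1/a)$ for $\sigma<s\le n$. Comparing a monotone sum with its integral,
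$$A_n(x)\le I(z_0)+1+o(P_n(x)).$$
Write $g=A_n(x)/\sqrt n$ and $p=P_n(x)/\sqrt n$. Lemma 5 yields
$$g\le\sqrt{p^2+4w^2}-2w+o(1+p).$$
Hence $p\ge\sqrt{g^2+4wg}-o(1)$, uniformly for $\varepsilon\le g\le2$. Indeed, this is trivial if $p\ge\sqrt{4+8w}$, and otherwise the error above is $o(1)$.

If $0<\rho<\underline B$, then $aw\ge z_0$, and the same steps give $g\ge\sqrt{p^2+4w^2}-2w-o(1+p)$. So $p$ is bounded, and $p\le\sqrt{g^2+4wg}+o(1)$.

By Lemmas 1 and 4, $S_n=\int_{u_n}^{M_n}g\,dx+o(1)$, and $g\to1$ at $x=u_n$. The region $g<\varepsilon$ contributes at most $\varepsilon R_n$. Elsewhere, substitute $dx=-dg/p$ and note that
$$\int_0^1\frac{g\,dg}{\sqrt{g^2+4wg}}=\rho\,\psi(\rho^{-2}).$$
Letting $\varepsilon\to0$, this number bounds $\limsup S_n$ from above when $\rho>\overline B$. It bounds $\liminf S_n$ from below when $0<\rho<\underline B$. Finally, use $B_n=(\mu+o(1))S_n$, and let $\rho$ tend to $\overline B$ or to $\underline B$. ∎

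**Proof of (b).** Lemmas 3 and 4 give $\liminf S_n>0$. This forces $M_\infty=\infty$, since otherwise $S_n\le R_n\to0$. It also gives $\underline B>0$. By Lemma 6,
$$\psi(\underline B^{-2})\le1/\mu\le\psi(\overline B^{-2}).$$
As $\psi$ is strictly increasing, $\underline B^{-2}=\overline B^{-2}=w_\mu$. Now use (8) and $\alpha_n\sim1/t_n$. ∎

**Proof of (c).** Let $\mu\le3$. Since $\psi<1/3$, Lemma 6 shows that on $\{M_\infty=\infty\}$,
$$B_n\to0,\qquad t_n=o(\sqrt n). \tag{10}$$
The second relation is trivial when $M_\infty<\infty$. ∎

**Proof of (a).** By Lemma 4, it suffices to show $M_\infty<\infty$. Suppose $M_\infty=\infty$, so that (10) holds.

*Step 1: $\Gamma_n=n^{3/4}D_n/t_n$ is bounded for $n\ge n_1$.* Otherwise, let $n\to\infty$ along times where $\Gamma_n=\max_{n_1\le s\le n}\Gamma_s\to\infty$. Put
$$m=\lceil(1-\varepsilon)n\rceil,\qquad\delta=D_n/(1-\varepsilon),\qquad r=\sqrt K\delta .$$
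Then $D_s\le\delta$ for $m\le s\le n$. Also $\delta\ge n^{-3/4}$, and $r\to0$ by (10). Let $x\in[u_n,M_n)$.

If $x<M_m$, then $P_n(x)\ge\varepsilon n/t_n=\varepsilon\Gamma_nn^{1/4}/D_n$. So, uniformly over such $x$,
$$\delta P_n(x)/\sqrt K\to\infty . \tag{11}$$

If $x\ge M_m$, put $a=e^x$, $\sigma=n-\tau_n(x)\ge m$ and $v=(1+\varepsilon)\delta^2/2$. Apply Lemma 2(ii), use $t_\sigma\le a$, and divide by $at_{\sigma+j}\ge a^2$. This gives
$$\frac1a-\frac1{t_{\sigma+j}}\le\frac{vj}{a^2}+\frac{\delta L}a\qquad(1\le j\le\tau_n(x)). \tag{12}$$
Summing over $j$ gives $A_n\le(1+\varepsilon)(\delta P_n)^2/4+2L\delta P_n$. Together with (11), we obtain
$$\sqrt{A_n}\le(1+\varepsilon)\delta P_n/2+2L\qquad\text{on }[u_n,M_n). \tag{13}$$

Next we show $R_n\le3r$. We may assume that $x=M_n-r$ exceeds $u_n$. If $x<M_m$, then (11) gives $P_n(x)\ge K/r$. Otherwise, (12) with $j=\tau_n(x)$ reads $1-e^{-r}\le vP_n(x)+\delta L$. As $\delta L=o(r)$, again $P_n(x)\ge r/\delta^2=K/r$. Since $P_n$ is nonincreasing, $(R_n-r)K/r\le A_n(u_n)\sim K$, as required.

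Split $\int_{u_n}^{M_n}A_n$ at the level $\varepsilon K$. Above that level, substitute $dx=-dA_n/P_n$ and use (13). With Lemma 1,
$$KS_n\le(\varepsilon+o(1))KR_n+(1+\varepsilon+o(1))\frac\delta2\int_0^K\sqrt A\,dA\le Kr\Big(3\varepsilon+\frac{1+\varepsilon}3+o(1)\Big).$$
But Lemma 4 gives $(1-\varepsilon)r=(\mu+o(1))S_n$. Since $\mu<3$, this is a contradiction for small $\varepsilon$.

*Step 2: the maximum is bounded.* Choose $\Gamma\ge1$ bounding $\Gamma_n$. Apply Lemma 2(ii) on $[n,2n]$ with $\delta=\Gamma t_{2n}n^{-3/4}$, which tends to zero by (10). We get
$$1-t_n/t_{2n}\le Ct_{2n}/\sqrt n .$$
The right side tends to zero, so $t_{2n}\sim t_n$ and $t_n=n^{o(1)}$. The right side is then summable along $n=2^k$. Thus $t_n$ is bounded, a contradiction. ∎

### A.4 Proof of Proposition 2

The event in question is $\{D_n\to\ell\}$. In closed loop, Lemma 2(i) on $[\lceil n/2\rceil,n]$ gives $t_n\ge cn/L$, so $M_n\sim\log n$.

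The variable $(M_{i+1}-M_i)\mathbf 1\{D_i\le2\ell\}$ is bounded. When $D_i\le2\ell$, its conditional mean is
$$e^{-M_i}\int_0^{D_i}ye^{-y}dy=\alpha_i(e^{D_i}-1-D_i).$$
The indicator of a false negative has conditional mean $\alpha_i$. Two applications of (4) give
$$\log n\sim M_n\sim(e^\ell-1-\ell)\sum_{i<n}\alpha_i\sim(e^\ell-1-\ell)\,\mathrm{FN}_n .$$

In open loop, the number of records is almost surely asymptotic to $\log n$. The record indicators have conditional means $e^{-M_i}$. So (4) gives $\mathrm{FN}_n\sim e^{-\ell}\sum_{i<n}e^{-M_i}\sim e^{-\ell}\log n$. ∎

### A.5 Proof of Theorem 3

**The mean excess is consistent.** In every case, $\lambda(N)\ge N^{-\gamma'}$ eventually, for some $\gamma'\in(0,1/4)$. By (2) and continuity, the ratio of any two values of $V'$ on $[M_{n_0}/2,3\log n]$ is $n^{o(1)}$. So (3) gives
$$D_n\ge\min(1,n^{-\gamma'-o(1)}S_n).$$
Lemma 3 applies, and hence $D_n\ge n^{-\gamma'-o(1)}$. Lemma 2(i) then gives $t_n\ge n^{1-2\gamma'-o(1)}$. In particular, $t_n/\sqrt n\to\infty$ and $K_n\sim\sqrt n$.

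Put $x_n=\frac12\log n$. For each fixed $y$,
$$\frac{A_n(x_n+y)}{\sqrt n}=\frac1n\sum_{i\le n}\Big(e^{-y}-\frac{\sqrt n}{t_i}\Big)_+\to e^{-y}, \tag{14}$$
and the left side never exceeds $e^{-y}$. By Lemma 1, $u_n-x_n\to0$.

Under H2, $V'(x_n+y)/V'(x_n)$ is uniformly bounded for $-1\le y\le2\log n$ and tends to $1$ for fixed $y$. Lemma 1 and dominated convergence in (3) give $\hat\beta_n/V'(x_n)\to1$. The additive error of Lemma 1 contributes only $O(\log^5n/\sqrt n)$. Since $V(\infty)=\infty$ under H2, $D_n$ is finite and
$$\int_{M_n}^{M_n+D_n}V'\sim\lambda(N_n)V'(x_n),\qquad x_n\le M_n\le2\log n. \tag{15}$$
In open loop, Lemma 1 has the same proof and $M_n\sim\log n$. So (14) and (15) hold there too.

**(a)** By (15), $D_n=n^{-\gamma+o(1)}$. Lemma 2 gives
$$n^{1-2\gamma-o(1)}\le t_n\le(1+o(1))t_{\lceil n/2\rceil}+n^{1-2\gamma+o(1)}.$$
Iterating the upper bound yields $t_n=n^{1-2\gamma+o(1)}$, and $\alpha_n\sim1/t_n$.

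In the remaining cases, (15) gives $\liminf D_n>0$. As in A.4, $M_n\sim\log n$. Therefore $V'(x_n)/V'(M_n)\to2^{1-\theta}$.

**(b)** By (15), $D_n\to\ell$, so Proposition 2 applies. Also $n\alpha_n\ge n\exp(-\max_{i\le n}E_i-D_n)$. This lower bound converges in law to $e^{-\ell}$ times a standard exponential variable.

**(c)** Now $D_n\to\infty$, so it suffices to show that $n/t_n$ is tight. When $D_i\ge1$,
$$\mathbb E[t_{i+1}^{-1}\mid E_1,\dots,E_i]\le t_i^{-1}-c_0t_i^{-2},\qquad c_0=(1-e^{-1})^2/2 .$$
Fix $k\ge n_0$ and put $y_i=\mathbb E[t_i^{-1}\mathbf 1\{D_k,\dots,D_i\ge1\}]$. Jensen's inequality gives $y_{i+1}\le y_i-c_0y_i^2$, hence $y_n\le1/(c_0(n-k))$. The probability that $D_i\ge1$ for all $i\ge k$ tends to one as $k\to\infty$. Tightness follows from Markov's inequality.

**(d)** For fixed $z>1$, H2 gives
$$\int_{M_n}^{z\log n}V'\sim\frac{z^\theta-1}\theta\,V'(\log n)\log n .$$
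Comparison with (15) shows that $M_n+D_n\sim\kappa\log n$. Since $\kappa>1$, we have $\sum\alpha_n<\infty$. By (4), $\mathrm{FN}_n$ is bounded. ∎

### A.6 Proof of Proposition 4

By (2) and continuity, $V'(x')\le Ce^{\xi(x'-x)/2}V'(x)$ for all $x'\ge x\ge M_{n_0}/2$. With (3), this gives $\hat\beta_n\ge cS_nV'(M_n)$ and then $D_n\ge cS_n$ for large $n$. Lemma 3 yields $\liminf D_n>0$, and Lemma 2(i) yields $t_n\ge cn/L$.

Thus (14) holds, $u_n-x_n\to0$, and $M_n-x_n\to\infty$. Restricting the second integral in (3) to $[u_n,u_n+1]$ gives $\hat\beta_n\ge cV'(x_n)$. On the other hand,
$$\int_{M_n}^\infty V'\le CV'(M_n)=o(V'(x_n)).$$
So $b_n$ eventually exceeds the right endpoint of $F$, and $\alpha_n=0$. ∎
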